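# Number of Connected Components in a Graph: The Exact Limit of Counting Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khetan, Shah and Oh showed that, under a spectral gap, the number of connected components of a graph can be approximated from the counts of its small patterns. We determine how large these patterns have to be. Consider $N$-vertex graphs of maximum degree at most a fixed $d\ge3$ whose non-zero Laplacian eigenvalues are at least $2d\alpha$, a value below the Alon–Boppana bound. The smallest $m$ for which the counts of all patterns on at most $m$ vertices determine the number of components is
$$(1+o(1))\,\log N\Big/\log\frac{1+\sqrt\alpha}{1-\sqrt\alpha}.$$
Schatten norms of the Laplacian attain this threshold, so all other patterns together gain nothing to first order. For the lower bound we construct two unions of $d$-regular expanders with exactly the same pattern counts and different numbers of components. The counts agree beyond the Moore bound, which no construction from regular graphs of large girth can achieve. As a consequence, we obtain the exact exponent of the best possible bias, and of the minimax error under vertex sampling at a slowly vanishing rate.

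## 1 Introduction

Counts of small patterns are among the few statistics of a large network that can be estimated without bias from a sample of its vertices. It is therefore useful to know which global properties they determine. In general the number of components $\mathrm{cc}(G)$ is not one of them, since one long cycle looks like two shorter ones.

Khetan, Shah and Oh [9] removed this obstruction by assuming a spectral gap. They write $\mathrm{cc}(G)$ as the nullity of the Laplacian $L$, approximate it by a combination of the Schatten norms $\operatorname{Tr}L^k$ with $k\le m$, and estimate each norm by counting patterns. If the non-zero eigenvalues of $L/\beta$ lie in $[\alpha,1]$, their bias is at most $N\gamma^m$ with $\gamma=(1-\alpha)/(1+\alpha)$.

This method uses only $m$ linear combinations of exponentially many counts. We ask how much better one could do using all of them.

**Problem statement and our approach.** Fix $d\ge3$ and put $R=2\sqrt{d-1}$. Let $\mathcal G$ be the class of simple graphs with maximum degree at most $d$ whose non-zero Laplacian eigenvalues lie in $[\alpha\beta,\beta]$. We assume
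$$0<\alpha\beta<d-R,\qquad d+R<\beta\le 2d. \tag{1}$$
The setting of [9] for general graphs is $\beta=2d$, where the upper constraint on the spectrum is automatic. Gaps larger than $d-R$ make the problem degenerate (Section 5).

Write $G\equiv_mG'$ if every graph on at most $m$ vertices has the same number of induced copies in $G$ as in $G'$. Let $m^*(N)$ be the least $m$ such that $G\equiv_m G'$ implies $\mathrm{cc}(G)=\mathrm{cc}(G')$ for all $N$-vertex graphs in $\mathcal G$. The answer is governed by
$$\gamma_*=\frac{1-\sqrt\alpha}{1+\sqrt\alpha}.$$

Our examples are unions of 2-lifts of a single small expander, and the pattern counts of a lift are polynomials in its edge signs. We first write the counts of the disconnected lift as a real combination of the counts of expanding lifts. We do this by extrapolating in the mean of the signs, and the sharp constant comes from letting this mean be complex. We then make the coefficients integers at a subexponential cost.

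**Related work.** Klusowski and Wu [10] use pairs of graphs with matching subgraph counts to prove lower bounds for chordal graphs and for graphs with long induced cycles. In reconstruction theory, $G\equiv_mG'$ says that the $m$-decks agree. Without a gap, recognizing connectedness needs $m>\lfloor N/2\rfloor$ [21], and $m\ge 9N/10$ suffices [7]. The lower bounds for spectral density estimation in [8, 19] also start from one cycle versus two. None of these works gives a threshold under a fixed gap.

The closest earlier construction is folklore: if $B$ has girth greater than $m$, then every 2-lift of $B$ has the same counts as two copies of $B$. The graphs of [12] have girth about $\frac43\log_{d-1}N$, and the Moore bound caps the girth of any $d$-regular graph at $(2+o(1))\log_{d-1}N$. Our threshold lies above this cap.

We use several existing ideas.

- The upper bound is classical Chebyshev approximation, as used for support size in [23].
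- Reducing a polynomial on the cube to one variable is the symmetrization method [16]. Complex-analytic extrapolation appears in statistical lower bounds in [20].
- Our disc of complex means is the range of the second moment calculation below the Kesten–Stigum threshold [14].
- Uniformly random signs are treated in [4, 13]. For biased signs we adapt the polynomial method of [6], and combine delocalization as in [5] with concentration as in [1, 22].
- Producing an exact structure from a lattice random walk follows [11].
- The passage to sampling uses the interpolation method of [2, 18].

**Contributions.** We prove that $m^*(N)=(1+o(1))\log N/\log(1/\gamma_*)$ for every fixed $d\ge 3$. It follows that the factor $\gamma^m$ in [9] can be improved to $\gamma_*^{(1+o(1))m}$, and that no function of the pattern counts does better. For small $\alpha$ this shrinks the required patterns by a factor of about $\alpha^{-1/2}$. The same constant gives the minimax error over all estimators when the sampling probability tends to zero and is $N^{-o(1)}$.

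## 2 Lifts of a base graph

Let $B=(V,E)$ be a simple $d$-regular graph on $n$ vertices. For a *signing* $\sigma\in\{\pm1\}^E$, the lift $B^\sigma$ has vertex set $V\times\{\pm1\}$, and joins $(x,s)$ to $(y,s\sigma_{xy})$ for each $xy\in E$. Its adjacency spectrum is that of $B$ together with that of the signed adjacency matrix $A_\sigma$ [4]. The all-plus signing $\mathbf 1$ gives two copies of $B$.

Put $I=[d-\beta,\,d-\alpha\beta]$. We call $\sigma$ *good* if the spectrum of $A_\sigma$ lies in $I$.

A real function of $\sigma$ expands as $P=\sum_{F\subseteq E}\widehat P(F)\chi_F$, where $\chi_F=\prod_{e\in F}\sigma_e$. Its degree is the largest $|F|$ that occurs. *Switching* at a vertex flips all signs at that vertex, and gives an isomorphic lift. We call $P$ *invariant* if it is unchanged by every switching. Equivalently, only *even* sets $F$ occur, meaning those with even degree at every vertex.

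Let $\mu_\theta$ be the law of independent signs with mean $\theta$. Put $r=(d-1)^{-1/2}$ and
$$z(\theta)=(d-1)\theta+1/\theta .$$
This function maps $\{|\theta|>r\}$ conformally onto $\mathbb C\setminus[-R,R]$, and $z(\pm1)=\pm d$.

Fix an interval $\Theta=[\theta_-,\theta_+]$ with $-1<\theta_-<-r$ and $r<\theta_+<1$, such that both $z_\pm=z(\theta_\pm)$ lie in the interior of $I$. Define $\rho>1$ by
$$\frac{\rho+\rho^{-1}}2=\frac{2d-z_+-z_-}{z_+-z_-}. \tag{2}$$
By (1), we can take $z_\pm$ arbitrarily close to the endpoints of $I$. The right side of (2) then tends to $(1+\alpha)/(1-\alpha)$, so $\rho$ tends to $1/\gamma_*$.

Positive constants $c,C$ depend only on $d,\alpha,\beta,\Theta$, and may change from line to line.

**Lemma 1.** *For every large even $n$ there is a simple $d$-regular graph $B$ on $n$ vertices such that:*

*(a) all adjacency eigenvalues, except one copy of $d$, lie in $I$;*

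*(b) every connected subgraph with $v\le n^{1/8}$ vertices has at most $v+Cv/\log n$ edges;*

*(c) the sum of $r^{2|F|}$ over even sets $F$ with $|F|\le n^{1/8}$ is at most $n^C$;*

*(d) $\mu_\theta(\sigma\text{ is not good})\le\exp(-n^c)$ for all $\theta\in\Theta$.*

All lemmas are proved in the appendix. From now on $m$ is large, we set
$$n=2\lceil e^{\sqrt m}\rceil,\qquad M=m+\lceil m^{3/4}\rceil,\qquad J=\lceil m^{4/5}\rceil,$$
and $B$ is given by Lemma 1. Every good lift is a connected member of $\mathcal G$, while $B^{\mathbf 1}$ is a member with two components.

## 3 Polynomial extrapolation

Call a set $\mathcal S$ of signings *large* if $\mu_\theta(\mathcal S)\ge1-e^{-m^2}$ for all $\theta\in\Theta$.

**Proposition 1.** *For every large set $\mathcal S$ there are real numbers $(b_\sigma)_{\sigma\in\mathcal S}$ with $\sum_\sigma|b_\sigma|\le\rho^me^{o(m)}$ such that*
$$P(\mathbf 1)=\sum_{\sigma\in\mathcal S}b_\sigma P(\sigma)$$
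*for every invariant $P$ of degree at most $M$.*

The proof, in Section 7.3, extrapolates the polynomial $\theta\mapsto\mathbb E_{\mu_\theta}P$ to $\theta=1$. Extrapolating from $\Theta$ alone would lose a constant factor in the exponent. Invariance also controls this polynomial on the complex disc $|\theta|\le r$. The boundary of that disc is mapped by $z$ onto the missing part $[-R,R]$ of the spectrum.

## 4 Exact cancellation of the pattern counts

Real coefficients do not define graphs, and clearing their denominators could destroy the size bound. We obtain integer coefficients in three steps.

The first step reduces the number of counts. Let $\mathrm{inj}(H,G)$ be the number of injective homomorphisms from $H$ to $G$. Let $v(\sigma)\in\mathbb Z^D$ list the numbers $\mathrm{inj}(H,B^\sigma)$, where $H$ ranges over

- the single vertex, and
- the connected graphs of minimum degree at least two, on at most $m$ vertices, that occur in some lift of $B$.

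Let $\mathcal F$ be the family of even sets that are contained in a connected subgraph of $B$ with at most $m$ vertices.

**Lemma 2.** *We have $D=e^{o(m)}$, and each coordinate of $v$ is a linear combination of the $\chi_F$ with $F\in\mathcal F$. If $G$ and $G'$ are disjoint unions of lifts of $B$ whose vectors $v$ have the same sum, then $G\equiv_mG'$.*

The second step finds short integer relations among these vectors. Write $\sigma^T$ for $\sigma$ with the signs in $T$ flipped, and put
$$\Delta_Sf(\sigma)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(\sigma^T).$$
Differences of order $M+1$ annihilate $v$, but they have exponentially many terms. Each of them follows from a much shorter relation.

**Lemma 3.** *Every set $S$ of $M+1$ edges has a subset $S'$ with $|S'|\le J$ such that $\Delta_{S'}v$ vanishes identically.*

The third step uses the fact that short relations survive rounding. Let $\{x\}\in[-\frac12,\frac12)$ denote $x$ minus its nearest integer.

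**Lemma 4.** *There is a large set $\mathcal S$ of good signings with the following property. Suppose that $\xi\in\mathbb R^D$ satisfies $|\{\langle\xi,v(\sigma)\rangle\}|\le2^{-J}/3$ for all good $\sigma$. Then there is an invariant $P$ of degree at most $M$ such that*
$$P(\sigma)=\{\langle\xi,v(\sigma)\rangle\}\ \text{ for }\sigma\in\mathcal S,\qquad P(\mathbf 1)\equiv\langle\xi,v(\mathbf 1)\rangle\pmod 1 .$$

This lemma lets us apply Proposition 1 modulo one. Fourier inversion then gives the following statement, proved in Section 7.4.

**Proposition 2.** *There are good signings $\sigma_1,\dots,\sigma_k$ and integers $x_1,\dots,x_k$ such that*
$$v(\mathbf 1)=\sum_ix_i\,v(\sigma_i),\qquad\sum_i|x_i|\le\rho^me^{o(m)}.$$

## 5 Main results

Throughout, $d,\alpha,\beta$ are fixed and satisfy (1).

**Theorem 3.** *For every large $m$ there are $d$-regular graphs $G,G'\in\mathcal G$, on at most $\gamma_*^{-(1+o(1))m}$ vertices, such that*
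$$G\equiv_mG'\qquad\text{and}\qquad \mathrm{cc}(G)=\mathrm{cc}(G')+1.$$
*Conversely, any $N$-vertex graphs $G\equiv_mG'$ in $\mathcal G$ satisfy $|\mathrm{cc}(G)-\mathrm{cc}(G')|\le4N\gamma_*^{m-1}$. Hence*
$$m^*(N)=(1+o(1))\frac{\log N}{\log(1/\gamma_*)}.$$

Taking disjoint copies gives a bound on the bias. Consider any estimator whose expectation depends only on the counts of patterns with at most $m$ vertices. For all large $N$, its worst-case bias is at least $N\gamma_*^{(1+o(1))m}$. The estimator of [9] attains this once its polynomial is replaced by a Chebyshev polynomial.

Assumption (1) gives $\alpha<(d-R)/(d+R)$, which is equivalent to $\gamma_*>(d-1)^{-1/2}$. So the threshold exceeds the Moore bound. In particular, for every $\varepsilon>0$ there are arbitrarily large pairs of $d$-regular graphs with all of the following properties:

- every adjacency eigenvalue other than $d$ lies in $[-R-\varepsilon,R+\varepsilon]$;
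- all patterns on at most $2\log_{d-1}N$ vertices have equal counts;
- the numbers of components differ.

The condition $\alpha\beta<d-R$ is needed. Nilli [15] proved that a graph of maximum degree $d$ with two edges at distance at least $2k+2$ has second smallest Laplacian eigenvalue at most $d-R+(R-1)/(k+1)$. So if $\alpha\beta>d-R$, all components have bounded size. They can then be read off from the counts, largest first, and $m^*(N)=O(1)$. For $\beta=2d$ this leaves just one value of $\alpha$ undecided.

We now turn to the sampling model of [9]. Each vertex lies in $\Omega$ independently with probability $p$, and the induced subgraph $G_\Omega$ is observed.

**Theorem 4.** *Let $N\to\infty$ and $p\to0$ with $\log(1/p)=o(\log N)$. Then*
$$\inf_{\widehat{\mathrm{cc}}}\ \max_{G\in\mathcal G,\ |V(G)|=N}\mathbb E\big[(\widehat{\mathrm{cc}}(G_\Omega)-\mathrm{cc}(G))^2\big]^{1/2}=N\,\gamma_*^{(1+o(1))\log N/\log(1/p)},$$
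*where the infimum is over all estimators.*

## 6 Conclusion

At every fixed degree $d\ge3$, Schatten norms are as good as all pattern counts together for counting components, to first order in the exponent. Two questions remain.

**Few components.** Our graphs have $N^{1-o(1)}$ components. We do not know the sharp threshold for telling a connected member of $\mathcal G$ from a disconnected one.

**The critical gap.** At $\alpha\beta=d-R$ our proof of Lemma 1(d) fails, because it needs room between $R$ and the end of $I$. The upper bounds still hold there, but we have no matching lower bound.

## 7 Proofs

Both upper bounds use the polynomial
$$q(x)=T_{m-1}\Big(\frac{1+\alpha-2x/\beta}{1-\alpha}\Big)\Big/\,T_{m-1}\Big(\frac{1+\alpha}{1-\alpha}\Big),$$
where $T_j$ is the Chebyshev polynomial. We have $q(0)=1$ and $|q|\le2\gamma_*^{m-1}$ on $[\alpha\beta,\beta]$. Hence
$$|\operatorname{Tr}q(L)-\mathrm{cc}(G)|\le2N\gamma_*^{m-1}. \tag{3}$$

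Write $L=\sum_eL_e$ as a sum of single-edge Laplacians. The trace of $L_{e_1}\cdots L_{e_j}$ is at most $2^j$ in absolute value, and it vanishes unless consecutive edges meet. The coefficients of $q$ are at most $C^m$ in absolute value. Grouping the terms by their vertex set gives
$$\operatorname{Tr}q(L)=\sum_{1\le|U|\le m}w(G[U]),\qquad\sum_{U\ni x}|w(G[U])|\le C^m\ \text{ for each vertex }x, \tag{4}$$
where $w$ depends only on the isomorphism type.

### 7.1 Proof of Theorem 3

Take $\sigma_i$ and $x_i$ from Proposition 2. Let $G$ consist of $B^{\mathbf 1}$ together with $|x_i|$ copies of $B^{\sigma_i}$ for each negative $x_i$. Let $G'$ consist of $x_i$ copies of $B^{\sigma_i}$ for each positive $x_i$. Both graphs are $d$-regular members of $\mathcal G$, and $G\equiv_mG'$ by Lemma 2.

The single-vertex coordinate of $v$ always equals $2n$, so $\sum_ix_i=1$. Therefore
$$\mathrm{cc}(G)-\mathrm{cc}(G')=2-\sum_ix_i=1.$$
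The number of vertices is at most $2n\sum_i|x_i|\le\rho^me^{o(m)}$. Since $\rho$ can be arbitrarily close to $1/\gamma_*$, the first claim follows.

The converse follows from (3) and (4), and it gives the upper bound on $m^*(N)$. Padding $G$ and $G'$ with isolated vertices gives the lower bound. ∎

### 7.2 Proof of Theorem 4

Fix $\delta\in(0,1)$ and put $\ell=\log N/\log(1/p)$. Then $\ell\to\infty$ and $\ell=o(\log N)$.

For the upper bound, take $m=\lfloor(1-\delta)\ell\rfloor$ and
$$\widehat{\mathrm{cc}}=\sum_{U\subseteq\Omega,\ 1\le|U|\le m}p^{-|U|}\,w(G[U]).$$
Its mean is $\operatorname{Tr}q(L)$. Disjoint sets give independent terms. Two intersecting sets $U,U'$ contribute a covariance of at most $p^{-m}|w(G[U])w(G[U'])|$. By (4), the variance is at most $NC^{2m}p^{-m}\le N^{2-\delta+o(1)}$. This is negligible compared with the square of the bias bound (3), which is $N^{2-o(1)}$.

The lower bound needs one more lemma.

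**Lemma 5.** *Let $G\equiv_mG'$ have $N$ vertices and maximum degree at most $d$, and let $p\le p_0=4^{-d-2}$. Then the laws of the isomorphism types of $G_\Omega$ and $G'_\Omega$ are within $\exp(2N(p/p_0)^{m+1})-1$ in $\ell_1$.*

Take $m=\lceil(1+\delta)\ell\rceil$. The graphs of Theorem 3 have $N_0\le\gamma_*^{-(1+o(1))m}=N^{o(1)}$ vertices. Take $\lfloor N/N_0\rfloor$ copies of each, pad with isolated vertices, and label the vertices uniformly at random, so that the labels carry no information.

Since $N(p/p_0)^{m+1}\le N^{-\delta+o(1)}$, Lemma 5 shows that the two observations are at total variation distance $o(1)$. The numbers of components differ by $\lfloor N/N_0\rfloor$. So under one of the two hypotheses, any estimator errs by at least half this amount with probability at least $\frac12-o(1)$. Letting $\delta\to0$ completes the proof. ∎

### 7.3 Proof of Proposition 1

Let $P$ be invariant of degree at most $M$, with $|P|\le1$ on $\mathcal S$. For $\theta\in\Theta$, hypercontractivity [17, Theorem 10.21] gives $\|P\|_4\le C^M\|P\|_2$ under $\mu_\theta$. By Cauchy–Schwarz,
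$$\|P\|_2^2\le1+\|P\|_4^2\,\mu_\theta(\mathcal S^c)^{1/2}\le1+C^{2M}e^{-m^2/2}\|P\|_2^2 .$$
Hence $\|P\|_2\le2$ for large $m$.

Let $g(\theta)=\sum_F\widehat P(F)\theta^{|F|}$. On $\Theta$ we have $|g(\theta)|=|\mathbb E_{\mu_\theta}P|\le2$. For complex $|\theta|\le r$, Parseval's identity under $\mu_0$ and Lemma 1(c) give
$$|g(\theta)|^2\le\sum_F\widehat P(F)^2\sum_{F\text{ even},\,|F|\le M}r^{2|F|}\le4n^C .$$

Let $K$ be the union of this disc and $\Theta$. Then $z$ maps $\mathbb C\setminus K$ onto $\mathbb C\setminus[z_-,z_+]$. So the equation
$$\frac{\zeta+\zeta^{-1}}2=\frac{2z(\theta)-z_+-z_-}{z_+-z_-}$$
has a holomorphic solution $\zeta(\theta)$ on $\mathbb C\setminus K$ with $|\zeta|>1$. It grows linearly at infinity, and $\zeta(1)=\rho$ by (2). The function $g/\zeta^M$ is bounded at infinity, so the maximum principle gives
$$|P(\mathbf 1)|=|g(1)|\le\rho^M\max_K|g|\le2n^C\rho^M=\rho^me^{o(m)}.$$

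Thus evaluation at $\mathbf 1$ is a well-defined functional of at most this norm on a subspace of $\ell_\infty(\mathcal S)$. The Hahn–Banach theorem provides the $b_\sigma$. ∎

### 7.4 Proof of Proposition 2

The entries of $v$ are at most $Q=(2n)^m$. Among the vectors of good signings, choose a maximal family $a_i=v(\sigma_i)$, $i\le k$, whose subset sums are distinct. Then $2^k\le(kQ+1)^D$, so $k=e^{o(m)}$. By maximality, every good $\sigma$ has a representation
$$v(\sigma)=\sum_i\epsilon_i(\sigma)a_i,\qquad\epsilon_i(\sigma)\in\{0,\pm1\}.$$

Take $\mathcal S$ from Lemma 4 and $b_\sigma$ from Proposition 1. Put $t_i=\sum_\sigma b_\sigma\epsilon_i(\sigma)$, let $u_i$ be the integer nearest to $t_i$, and set
$$y=v(\mathbf 1)-\sum_iu_ia_i\in\mathbb Z^D.$$
We have $\sum_i|u_i|\le\rho^me^{o(m)}$. It remains to write $y$ as an integer combination of the $a_i$ with coefficients at most $e^{o(m)}$ in absolute value.

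Put $\eta=2^{-J}/(3k)$. Call $\xi\in[0,1]^D$ *major* if the numbers $s_i=\{\langle\xi,a_i\rangle\}$ all satisfy $|s_i|\le\eta$. For major $\xi$ and good $\sigma$,
$$\{\langle\xi,v(\sigma)\rangle\}=\sum_i\epsilon_i(\sigma)s_i,$$
and this is at most $2^{-J}/3$ in absolute value. With $P$ from Lemma 4, we obtain, modulo one,
$$\langle\xi,v(\mathbf 1)\rangle\equiv P(\mathbf 1)=\sum_\sigma b_\sigma P(\sigma)=\sum_it_is_i .$$
So $\langle\xi,y\rangle\equiv\sum_i(t_i-u_i)s_i$, which is at most $k\eta/2\le1/6$ in absolute value. Hence $\cos2\pi\langle\xi,y\rangle\ge\frac12$ for every major $\xi$.

For a positive integer $\Lambda$, let $X=\sum_iY_ia_i$, where the $Y_i+\Lambda$ are independent $\mathrm{Binom}(2\Lambda,\frac12)$ variables. Its characteristic function is
$$\Phi(\xi)=\prod_i\cos^{2\Lambda}\pi\langle\xi,a_i\rangle\ge0.$$
Every atom of $X$ has mass at most $\int\Phi$, and there are at most $(2\Lambda kQ+1)^D$ atoms. So $\int\Phi\ge(2\Lambda kQ+1)^{-D}$. If $\xi$ is not major, then $\Phi(\xi)\le e^{-\Lambda\eta^2}$. Therefore
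$$\mathbb P(X=y)=\int_{[0,1]^D}\Phi(\xi)\cos2\pi\langle\xi,y\rangle\,d\xi\ \ge\ \tfrac12(2\Lambda kQ+1)^{-D}-\tfrac32e^{-\Lambda\eta^2}.$$
The right side is positive for $\Lambda=\lceil C(D\log(kQ)/\eta^2)^2\rceil=e^{o(m)}$. Choose an outcome with $X=y$, and put $x_i=u_i+Y_i$. ∎

## Appendix

## A Proofs

### A.1 Proof of Lemma 1

Let $B$ be the union of $d$ independent uniform perfect matchings on $n$ vertices. Keep parallel edges, and color each edge by its matching. By factorial moments, the number of edges that a uniform matching shares with a given simple $i$-regular graph is asymptotically Poisson with mean $i/2$. So $B$ is simple with probability tending to $e^{-d(d-1)/4}$. We show that (a)–(d) fail with a smaller total probability.

The following lemma is proved in Section A.2.

**Lemma 6.** *Let $h$ be smooth and vanish on $[-R,R]$. Given $B$, let $\sigma\sim\mu_\theta$. Then, uniformly in $\theta\in[-1,1]$,*
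$$\mathbb E\operatorname{Tr}h(A_\sigma)=\mathbb I[|\theta|>r]\,h(z(\theta))+O(1/n).$$

Choose a closed interval $I'$ in the interior of $I$ whose own interior contains $[z_-,z_+]$. Choose a smooth $h\ge0$ that equals $0$ on $[z_-,z_+]$ and $1$ outside $I'$.

*Part (a).* Take $\theta=1$. The variable $\operatorname{Tr}h(A_{\mathbf 1})-1$ is non-negative and has mean $O(1/n)$. It is at least $1$ whenever (a) fails.

*Part (b).* A connected subgraph with $v\le n^{1/8}$ vertices and $v+j$ edges, $j\ge1$, is specified by three choices:

- a rooted colored spanning tree, in at most $2^{dv}$ ways;
- the vertex labels, in at most $n^v$ ways;
- $j+1$ further colored edges, in at most $(dv^2)^{j+1}$ ways.

It is present with probability at most $(2/n)^{v+j}$. So the expected number of such subgraphs is at most
$$2^{(d+1)v}(2dv^2)^{j+1}n^{-j}\le2^{(d+1)v}n^{-j/3}.$$
This is at most $n^{-j/4}$ when $j>12(d+1)v/\log_2n$. The sum over these $v$ and $j$ is $o(1)$.

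*Part (c).* For $k\le n^{1/8}$, the expected number of $k$-cycles is at most
$$\frac{d(d-1)^{k-1}}{2k}\Big(\frac n{n-2k}\Big)^k\le\frac{(d-1)^k}k .$$
Let $W$ be the sum of $r^{2|F|}$ over cycles $F$ of length at most $n^{1/8}$. Then $\mathbb EW\le\log n$, so $W\le C\log n$ except with probability $1/C$. We take $C>2e^{d(d-1)/4}$. Every even set is an edge-disjoint union of cycles, so the sum in (c) is at most $e^W$.

*Part (d).* Let $\mathcal A$ be the set of signings $\tau$ for which the spectrum of $A_\tau$ lies in $I'$. Take an $n^{-1/2}$-net of $\Theta$ with $O(\sqrt n)$ points. By Lemma 6 and Markov's inequality, with probability $1-O(n^{-1/2})$ we have $\mu_\theta(\mathcal A)\ge\frac12$ at every point of the net. Fix a simple $B$ that has this property and satisfies (a)–(c).

By (b), we can choose $\ell=\lfloor c\log n\rfloor$ so that every ball of radius $\ell$ contains at most one cycle. Indeed, two edges outside a breadth-first tree of the ball would give a connected subgraph with at most $4\ell+1$ vertices and more edges than vertices. Consequently, at most two non-backtracking walks of length $\ell$ join any two vertices.

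Define $q_1=x$, $q_2=x^2-d$ and $q_{j+1}=xq_j-(d-1)q_{j-1}$. The entries of $q_\ell(A_\sigma)$ are the signed counts of these walks. So each row has squared norm at most $2d(d-1)^{\ell-1}$.

Suppose that $\sigma$ is not good, and let $f$ be a unit eigenvector of $A_\sigma$ with eigenvalue $\lambda\notin I$. Write $|\lambda|=s+(d-1)/s$ with $(1+c)\sqrt{d-1}\le s\le d-1$. At $|\lambda|$ we have $q_1\ge s$ and $q_2/q_1\ge s$, and the recurrence gives $q_{j+1}/q_j\ge s$ for all $j$. Each $q_j$ is even or odd, so $|q_\ell(\lambda)|\ge s^\ell$. From $q_\ell(A_\sigma)f=q_\ell(\lambda)f$ we get
$$\|f\|_\infty\le s^{-\ell}\sqrt{2d(d-1)^{\ell-1}}\le n^{-c}.$$

For every $\tau\in\mathcal A$,
$$c\le|f^\top(A_\sigma-A_\tau)f|\le4\sum_{xy:\,\sigma_{xy}\ne\tau_{xy}}|f_xf_y|,\qquad\text{while}\qquad\sum_{xy\in E}f_x^2f_y^2\le d\|f\|_\infty^2 .$$
So the convex distance
$$d_T(\sigma,\mathcal A)=\sup_{\|a\|_2\le1}\ \min_{\tau\in\mathcal A}\sum_{e:\,\sigma_e\ne\tau_e}|a_e|$$
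is at least $n^c$. Talagrand's inequality [22] states that $\mu(\mathcal A)\,\mu(d_T\ge t)\le e^{-t^2/4}$ for every product measure $\mu$. This proves (d) on the net.

Finally, let $\theta\in\Theta$, and let $\theta'$ be the nearest point of the net. Under $\mu_{\theta'}$, the density $d\mu_\theta/d\mu_{\theta'}$ has second moment
$$\Big(1+\frac{(\theta-\theta')^2}{1-\theta'^2}\Big)^{|E|}\le C.$$
Cauchy–Schwarz extends (d) to $\theta$. ∎

### A.2 Proof of Lemma 6

We follow [6], keeping track of the signs. First let $h$ be a polynomial of degree at most $q$, where $q\ge1$, and put $\|h\|=\max_{[-d,d]}|h|$.

Group the closed walks of length $k\le q$ by their color sequence and by which of their vertices coincide. Suppose that the walks of one class trace a graph with $v$ vertices and $e$ edges, of which $e_i$ have color $i$ and $o$ are traversed an odd number of times. For $n\ge2q$ and $x=1/n$, this class contributes
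$$\theta^{o}\,x^{e-v+1}\,\frac{\prod_{j<v}(1-jx)}{\prod_i\prod_{j\le e_i}(1-(2j-1)x)} \tag{5}$$
to $n^{-1}\mathbb E\operatorname{Tr}A_\sigma^k$. Hence $n^{-1}\mathbb E\operatorname{Tr}h(A_\sigma)=f(x)/g(x)$, where $g=\prod_{j\le q}(1-(2j-1)x)^d$ and $f$ is a polynomial of degree at most $dq$.

Put $a=1/(4d^2q^2)$, and take sup norms of $f$ and $g$ over $[0,a]$. On this interval $\frac12\le g\le1$, $|g'|\le Cq^2$ and $|g''|\le Cq^4$. We have $|f(1/n)|\le\|h\|$ for even $n\ge1/a$, and every point of $[0,a]$ is within $a^2$ of such a $1/n$. Markov's polynomial inequality $\|f'\|\le2(dq)^2\|f\|/a$ therefore gives $\|f\|\le\|h\|+\|f\|/2$.

So $\|f\|\le2\|h\|$, and the first two derivatives of $f/g$ are at most $Cq^4\|h\|$ and $Cq^8\|h\|$. Taylor's theorem gives linear functionals $\nu_0,\nu_1$ such that
$$|\mathbb E\operatorname{Tr}h(A_\sigma)-n\nu_0(h)-\nu_1(h)|\le Cq^8\|h\|/n. \tag{6}$$
This also holds for $n<1/a$, since the left side is then at most $Cq^4\|h\|$.

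To identify the functionals, put $C_k(x)=2(d-1)^{k/2}T_k(x/R)$ for $k\ge1$. Apply the Ihara–Bass formula [3] to $B^\sigma$ and to $B$, and subtract. This shows that
$$\operatorname{Tr}C_k(A_\sigma)+(d/2-1)\,n\,(1+(-1)^k)$$
is the signed count of closed walks of length $k$ whose cyclically consecutive colors differ.

Such a walk traces a graph of minimum degree at least two. By (5), its class contributes $O_k(1/n)$ to the expected count unless that graph is a cycle. Among the cycles:

- those traversed once form $(d-1)^k+(-1)^k(d-1)$ classes, each contributing $\theta^k$ in the limit;
- those traversed more than once form $O((d-1)^{k/2})$ classes, each contributing at most $1$ in absolute value.

Thus
$$\nu_0(C_k)=O(1),\qquad\nu_1(C_k)=((d-1)\theta)^k+O((d-1)^{k/2}).$$
Also $C_k(z(\theta))=((d-1)\theta)^k+\theta^{-k}$. Therefore $\nu_0$ and $\nu_1-\mathbb I[|\theta|>r]\,\delta_{z(\theta)}$ are bounded on the polynomials $T_k(x/R)$, uniformly in $k\ge 0$ and $\theta$. On any polynomial, both functionals are then at most a constant times its $C^2[-R,R]$ norm.

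Now let $h$ be as in the lemma. Its Chebyshev coefficients on $[-d,d]$ decay faster than any power, and its Chebyshev series converges in $C^2$. Apply (6) to each term and sum. The errors add up to $O(1/n)$. Since $h$ vanishes on $[-R,R]$, the two functionals tend to zero along the partial sums. ∎

### A.3 Proof of Lemma 2

We use the following fact here and in Section A.4.

$(*)$ *A graph of minimum degree at least two and cycle rank $x$ is a subdivision of a multigraph with at most $3x$ edges.*

To see this, suppress the vertices of degree two. Each component becomes a single loop or has minimum degree at least three. In the second case its numbers of edges and vertices satisfy $e-v\ge e/3$.

A connected subgraph $H$ of a lift, on at most $m$ vertices, projects to a connected subgraph of $B$. By Lemma 1(b), the projection has cycle rank $O(\sqrt m)$. Its preimage contains $H$ and has at most twice that cycle rank. By $(*)$, each pattern listed in $v$ is described by $O(\sqrt m)$ triples, each consisting of two endpoints and a length. So $D\le m^{O(\sqrt m)}$.

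Whether a given map $V(H)\to V\times\{\pm1\}$ is an injective homomorphism depends only on the signs of the projected edges. So $\mathrm{inj}(H,B^\sigma)$ involves only sets $F$ that lie in connected subgraphs with at most $m$ vertices. It is also invariant, so these sets are even.

For the last claim, let $G$ be $d$-regular, and let a connected graph $H$ have a leaf $y$ attached to $x$. Then
$$\mathrm{inj}(H,G)=d\cdot\mathrm{inj}(H-y,G)-\sum_{u\in V(H)\setminus\{x,y\}}\mathrm{inj}(H-y+xu,\,G),$$
where adding an existing edge has no effect. By induction on the number of vertices, the sum of the vectors $v$ determines $\mathrm{inj}(H,G)$ for all connected $H$ on at most $m$ vertices.

Summing over quotients gives the homomorphism counts of these $H$. Homomorphism counts multiply over the components of a pattern. Möbius inversion then gives all injective and all induced counts on at most $m$ vertices. ∎

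### A.4 Proof of Lemma 3

We have $\Delta_{S'}\chi_F=0$ unless $S'\subseteq F$. So it suffices to find an $S'$ that lies in no member of $\mathcal F$.

We first bound the VC dimension of $\mathcal F$. By Lemma 1(b), its members have at most $m+C\sqrt m$ edges, so a shattered set has $j\le2m$ edges. Put $t=\lceil\log_2(2m+1)\rceil$. Choose $F_1,\dots,F_t\in\mathcal F$ so that these $j$ edges have distinct non-zero membership vectors.

Each $F_i$ lies in a connected subgraph with at most $m$ vertices. The union of these subgraphs has at most $t$ components and at most $tm$ vertices. By Lemma 1(b), its cycle rank is $O(t\sqrt m)$. Each $F_i$ is even, so it lies in the 2-core of the union, and it contains each subdivided edge from $(*)$ either entirely or not at all. Hence $j=O(\sqrt m\log m)$.

By the Sauer–Shelah lemma, there are at most $\exp(O(\sqrt m\log^2m))$ sets of the form $F\cap S$ with $F\in\mathcal F$. Draw $J$ independent uniform elements of $S$. They all lie in a given such set with probability at most
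$$\Big(\frac{m+C\sqrt m}{M+1}\Big)^J\le\exp\big(-\tfrac12m^{11/20}\big).$$
A union bound finishes the proof. ∎

### A.5 Proof of Lemma 4

Call $\sigma$ *interior* if every signing within Hamming distance $M+1$ of it is good. For $\theta\in\Theta$, flipping one sign changes the $\mu_\theta$-probability of a signing by at most a constant factor. By Lemma 1(d), $\sigma$ fails to be interior with probability at most $(Cn)^{M+1}\exp(-n^c)$.

Consider the components of the subgraph of the cube induced by the interior signings. Join two independent samples from $\mu_\theta$ by replacing coordinates one at a time. Each of the $|E|+1$ points on this path has law $\mu_\theta$, and $n^c\ge e^{c\sqrt m}$. So the two samples lie in the same component with probability at least $1-e^{-m^2}$. Hence some component has at least this measure.

The measure of each component is continuous in $\theta$, so the same component works throughout $\Theta$. We take it as $\mathcal S$.

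Now let $\xi$ be as in the lemma, and put $f=\langle\xi,v\rangle$ and $h=f-\{f\}$. Fix an interior $\sigma$ and a set $S$ of $M+1$ edges, and take $S'$ from Lemma 3. For $T\subseteq S\setminus S'$, the integer
$$\Delta_{S'}h(\sigma^T)=-\Delta_{S'}\{f\}(\sigma^T)$$
is at most $1/3$ in absolute value, so it is zero. Summing over $T$ with alternating signs gives $\Delta_Sh(\sigma)=0$.

Define a function on the whole cube by
$$H_\sigma(\sigma^T)=\sum_{S\subseteq T,\ |S|\le M}\Delta_Sh(\sigma).$$
It is integer-valued and has degree at most $M$. By Möbius inversion and the previous paragraph, it equals $h$ within distance $M+1$ of $\sigma$.

If $\sigma$ and $\sigma'$ are adjacent interior signings, then $H_\sigma$ and $H_{\sigma'}$ agree on a ball of radius $M$. Such a ball determines a polynomial of degree at most $M$, so the two are equal. Hence $H_\sigma$ is one and the same polynomial $H$ for all $\sigma\in\mathcal S$.

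Put $P=f-H$. It has degree at most $M$, it equals $\{f\}$ on $\mathcal S$, and $P(\mathbf 1)\equiv f(\mathbf 1)$ modulo one.

It remains to check invariance. Let $\pi$ be a switching. Since $\{f\}$ is invariant, $P-P\circ\pi$ vanishes on $\mathcal S\cap\pi\mathcal S$, which has uniform measure at least $1-2e^{-m^2}$. A non-zero polynomial of degree at most $M$ is non-zero on at least a $2^{-M}$ fraction of the cube [17, Lemma 3.5]. So $P=P\circ\pi$. ∎

### A.6 Proof of Lemma 5

We work in the commutative Banach algebra of $\ell_1$ combinations of isomorphism types $[H]$, with disjoint union as the product. For $U\subseteq V(G)$ and complex $t$, put
$$Z_U(t)=\sum_{T\subseteq U}t^{|T|}(1-t)^{|U\setminus T|}\,[G[T]]=\sum_{S\subseteq U}t^{|S|}\psi(S),\qquad\psi(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,[G[T]].$$
Write $Z_G=Z_{V(G)}$, so that $Z_G(p)$ is the law of the sample. We have $\|\psi(S)\|\le2^{|S|}$, and $\psi$ multiplies over the components of $G[S]$.

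For $x\in U$, splitting on the component that contains $x$ gives
$$Z_U=Z_{U-x}+\sum_{x\in S\subseteq U,\ S\text{ connected}}t^{|S|}\psi(S)\,Z_{U\setminus\overline S},$$
where $\overline S$ is the closed neighborhood of $S$.

We claim that, for $|t|\le p_0$, every $Z_U$ is invertible and $\|Z_UZ_{U-x}^{-1}-1\|\le\frac12$. We use induction on $|U|$. The element $Z_{U\setminus\overline S}Z_{U-x}^{-1}$ is a product of at most $(d+1)|S|$ inverses of earlier ratios, each of norm at most $2$. At most $2^{ds}$ connected sets of size $s$ contain $x$. Therefore
$$\|Z_UZ_{U-x}^{-1}-1\|\le\sum_{s\ge1}(2^{2d+2}p_0)^s=\tfrac13,$$
which proves the claim.

Summing the logarithms of $N$ successive ratios gives $Z_G=\exp\Gamma_G$, where $\Gamma_G$ is holomorphic on $|t|\le p_0$, $\Gamma_G(0)=0$ and $\|\Gamma_G\|\le N$. The same holds for $G'$.

Since $G\equiv_mG'$, the polynomials $Z_G$ and $Z_{G'}$ agree through order $t^m$, and so do $\Gamma_G$ and $\Gamma_{G'}$. The Schwarz lemma gives
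$$\|\Gamma_G(p)-\Gamma_{G'}(p)\|\le2N(p/p_0)^{m+1}.$$
The lemma follows from $Z_G-Z_{G'}=Z_{G'}(e^{\Gamma_G-\Gamma_{G'}}-1)$ and $\|Z_{G'}(p)\|=1$. ∎
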